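# Ergodic limits of non-convergent Tikhonov dynamics for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a maximal monotone operator on a Hilbert space with zero set $S\neq\emptyset$, and let $\varepsilon(t)\geqslant0$ tend to $0$ with $\int_0^\infty\varepsilon=\infty$. If $\varepsilon$ oscillates, the solutions of $-\dot u\in A(u)+\varepsilon(t)u$ need not converge to the least-norm zero $x^*$. We ask which zeros their time averages select. For relatively compact trajectories, and so in finite dimension, every cluster point $z$ of the averages satisfies $\langle z,z-y\rangle\leqslant d^2/4$ for all $y\in S$, where $d$ is the distance from the origin to the closed affine hull of $S$. The same holds without compactness under a regularity condition on the local means of $\varepsilon$. In both cases $|z|^2\leqslant\frac43|x^*|^2$, and equality occurs in $\mathbb R^3$. Conversely, if the hull has codimension at least two, every $z\in S$ satisfying the first inequality is the ergodic limit for some parameter and some operator with zero set $S$. An infinite-dimensional example shows that the factor $4/3$ can be exceeded when both compactness and regularity are dropped.

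*Keywords:* Maximal monotone operators; Tikhonov regularization; Ergodic convergence

## 1. Introduction

This paper concerns the time averages $\bar u(t)=\frac1t\int_0^tu(s)\,ds$ of the solutions of

$$-\dot u(t)\in A(u(t))+\varepsilon(t)u(t).\tag{D}$$

Here $A$ is a maximal monotone operator on a real Hilbert space $\mathcal H$, the set $S=A^{-1}(0)$ is nonempty, and $x^*$ is its element of least norm. The parameter is always *admissible*: it is measurable, bounded and nonnegative, with $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon=\infty$. A solution is a locally absolutely continuous function on $[0,\infty)$ that satisfies (D) almost everywhere.

Reich [10] proved that $u(t)\to x^*$ when $\varepsilon$ is non-increasing. Cominetti, Peypouquet and Sorin [7] showed that bounded variation of $\varepsilon$ suffices, and that no such condition is needed when $A$ is a subdifferential. Boţ and Nguyen [5] treat continuous operators also under the condition $\dot\varepsilon/\varepsilon\to0$, and give rates for the residual. Some restriction is necessary: in [7, Section 4.1] an oscillating parameter keeps the trajectory of a planar rotation away from its center. Suzuki [12] gave a counterexample to the corresponding statement for Halpern's iteration.

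Without regularization, the lack of convergence is repaired by averaging. The theorem of Baillon and Brézis [3] says that, for $\varepsilon\equiv0$, the averages converge weakly to a point of $S$. Non-autonomous versions under integrability conditions appear in [1,2]. It is therefore natural to ask: *when the solution of (D) does not converge, do its averages still select $x^*$, and if not, which zeros can they select?* The example in [7] cannot decide this, since its operator has only one zero. We know of no earlier study of the question.

The averages can converge to a wrong zero, even for $\varepsilon(t)=(1+\cos t)/(1+t)$ in $\mathbb R^3$. To describe the possible errors, let $d$ be the distance from the origin to the closed affine hull of $S$, and for $0\leqslant\kappa\leqslant1$ set

$$\Sigma_\kappa(S)=\Big\{z\in S:\ \langle z,z-y\rangle\leqslant\tfrac14\kappa^2d^2\ \text{ for all }y\in S\Big\}.$$

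This relaxes the variational inequality that characterizes $x^*$. In particular $\Sigma_0(S)=\{x^*\}$. All points of $\Sigma_1(S)$ satisfy $|z|^2\leqslant\frac43|x^*|^2$.

In Section 2 we prove that $\limsup|u(t)-x^*|\leqslant d$ for every admissible parameter. We also show that the weak cluster points of $\bar u$ lie in $\Sigma_1(S)$ if the local means of $\varepsilon$ are asymptotically non-increasing and decay more slowly than $1/t$ (Theorem 4). In Section 3 we reach this conclusion for every admissible parameter, provided that the trajectory is relatively compact (Theorem 6). Section 4 shows that every point of $\Sigma_1(S)$ occurs as a limit when the affine hull has codimension at least two (Theorem 8), which answers the question in finite dimension (Corollary 9). It also shows that the factor $4/3$ fails for general parameters in infinite dimension (Theorem 10).

## 2. Averages of Tikhonov trajectories in Hilbert space

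Let $Z$ be the closed linear span of $S-S$ and $P$ the orthogonal projection onto $Z$. The vector $q=y-Py$ is the same for all $y\in S$, and $|q|=d$. For $y\in S$ we use the continuous convex function

$$Q_y(x)=\langle Px,Px-Py\rangle.$$

For $z\in S$ we have $Q_y(z)=\langle z,z-y\rangle$, and for any $x\in\mathcal H$

$$\langle x,x-y\rangle=Q_y(x)+\langle x-Px,x-Px-q\rangle\geqslant Q_y(x)-\tfrac14d^2.\tag{1}$$

As in [7], Gronwall's inequality is a basic tool. If $\dot\phi+\varepsilon\phi\leqslant c\,\varepsilon+r$ on $[s,t]$, with a constant $c\geqslant0$ and a function $r\geqslant0$, then

$$\phi(t)\leqslant\phi(s)\exp\Big(-\int_s^t\varepsilon\Big)+c+\int_s^tr.\tag{2}$$

The first two assertions of the next lemma are standard.

**Lemma 1.** *Let $u$ solve (D).*

(i) *For $y\in S$ we have $|u(t)-y|\leqslant\max\{|u(0)-y|,|y|\}$. In particular $R:=\sup_t|u(t)|<\infty$.*

(ii) *If $t_k-s_k\to\infty$ and $\frac1{t_k-s_k}\int_{s_k}^{t_k}u\rightharpoonup z$, then $z\in S$.*

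(iii) *For $\xi\in\operatorname{span}(S-S)$ there is $C_\xi$ such that $\int_s^t|\langle\xi,\dot u\rangle|\leqslant C_\xi(1+\int_s^t\varepsilon)$ for all $s\leqslant t$.*

**Proof.** For $p\in A(y)$, monotonicity gives

$$\frac{d}{dt}\tfrac12|u-y|^2+\varepsilon\langle u,u-y\rangle+\langle p,u-y\rangle\leqslant0.\tag{3}$$

Taking $p=0$ and using $\langle u,u-y\rangle\geqslant\frac12|u-y|^2-\frac12|y|^2$ proves (i). Averaging (3) over $[s_k,t_k]$ gives $\langle p,z-y\rangle\leqslant0$ for all $(y,p)$ in the graph of $A$, so (ii) follows by maximality.

For $y\in S$, the function $D_y=-\langle\dot u+\varepsilon u,u-y\rangle$ is nonnegative, and $\int_s^tD_y\leqslant C_y(1+\int_s^t\varepsilon)$ by (i). Since $\langle\dot u+\varepsilon u,y-y'\rangle=D_y-D_{y'}$, assertion (iii) holds for $\xi=y-y'$, and hence for linear combinations of such vectors. $\square$

This already bounds the error of the trajectory itself.

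**Proposition 2.** *Every solution of (D) satisfies $\limsup_{t\to\infty}|u(t)-x^*|\leqslant d$. In particular, $u(t)\to x^*$ if the closed affine hull of $S$ contains the origin.*

**Proof.** Let $\phi=\frac12|u-x^*|^2$ and $\psi=\langle Px^*,x^*-u\rangle$. From (3) and $x^*=Px^*+q$ we get

$$\dot\phi+\varepsilon\phi\leqslant\varepsilon\big[\psi-\langle q,u-x^*\rangle-\phi\big]\leqslant\varepsilon\big[\psi+\tfrac12d^2\big].$$

Fix $\delta>0$. Since $\langle Px^*,x^*-z\rangle\leqslant0$ for $z\in S$, Lemma 1(ii) and weak compactness provide $L>0$ such that $\frac1L\int_t^{t+L}\psi\leqslant\delta$ for all $t$. Choose $\xi\in\operatorname{span}(S-S)$ with $2R|\xi-Px^*|\leqslant\delta$. Comparing $\psi(t)$ with its mean on $[t,t+L]$ gives

$$\varepsilon(t)\psi(t)\leqslant2\delta\varepsilon(t)+r(t),\qquad r(t)=\varepsilon(t)\int_t^{t+L}|\langle\xi,\dot u\rangle|.$$

Fix $h>0$, and for large $t$ choose $s$ with $\int_s^t\varepsilon=h$. Then $s\to\infty$ with $t$, and Fubini's theorem and Lemma 1(iii) yield

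$$\int_s^tr\leqslant LC_\xi\big(1+h+L\|\varepsilon\|_\infty\big)\sup_{\tau\geqslant s}\varepsilon(\tau)\to0.$$

By (2), $\limsup\phi\leqslant e^{-h}\sup\phi+\frac12d^2+2\delta$. Now let $h\to\infty$ and $\delta\to0$. $\square$

The points of $\Sigma_\kappa(S)$ satisfy better estimates.

**Lemma 3.** *If $z\in\Sigma_\kappa(S)$ with $\kappa\leqslant1$, then $|z-x^*|\leqslant\kappa d/2$ and $|z|^2\leqslant\frac43|x^*|^2$.*

**Proof.** Since $\langle x^*,z-x^*\rangle\geqslant0$, we have $|z-x^*|^2\leqslant\langle z,z-x^*\rangle\leqslant\kappa^2d^2/4$. Moreover,

$$|Pz|^2\leqslant\langle Pz,Px^*\rangle+\tfrac14d^2\leqslant\tfrac14|Pz|^2+|Px^*|^2+\tfrac14d^2.$$

Hence $\frac34(|Pz|^2+d^2)\leqslant|Px^*|^2+d^2$, which is the second estimate. $\square$

The next theorem restricts only the integrals of $\varepsilon$ over consecutive intervals of fixed length. Within each interval the parameter may oscillate freely.

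**Theorem 4.** *Suppose that there are $L>0$ and a positive non-increasing sequence $(\eta_n)$ such that*

$$\frac1{\eta_n}\int_{nL}^{(n+1)L}\varepsilon\to1\qquad\text{and}\qquad n\eta_n\to\infty.\tag{4}$$

*Then, for every solution of (D), all weak cluster points of $\bar u(t)$ as $t\to\infty$ belong to $\Sigma_1(S)$.*

**Proof.** Fix $y\in S$ and put $I_n=[nL,(n+1)L)$ and $\phi_n=\frac12|u(nL)-y|^2$. By (1), (3) and summation by parts,

$$\frac1N\sum_{n<N}\frac1{\eta_n}\int_{I_n}\varepsilon\,\big[Q_y(u)-\tfrac14d^2\big]\leqslant\frac1N\sum_{n<N}\frac{\phi_n-\phi_{n+1}}{\eta_n}\leqslant\frac{\sup_n\phi_n}{N\eta_{N-1}}\to0.$$

The measure with density $\varepsilon/(N\eta_n)$ on $I_n$, $n<N$, has total mass tending to $1$. Let $u_N$ be the mean of $u$ for its normalization. Jensen's inequality gives $\limsup Q_y(u_N)\leqslant d^2/4$.

For $\xi\in\operatorname{span}(S-S)$, the oscillation of $\langle\xi,u\rangle$ on $I_n$ is at most $\int_{I_n}|\langle\xi,\dot u\rangle|$. Thus (4) and Lemma 1(iii) give

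$$|\langle\xi,u_N-\bar u(NL)\rangle|\leqslant\frac1N\int_0^{NL}|\langle\xi,\dot u\rangle|+o(1)\to0.$$

By density and boundedness, $Pu_N-P\bar u(t)\rightharpoonup0$ as $t\to\infty$, where $N=\lfloor t/L\rfloor$. Weak lower semicontinuity now shows that $Q_y(z)\leqslant d^2/4$ at every weak cluster point $z$ of $\bar u$. Finally, $z\in S$ by Lemma 1(ii). $\square$

## 3. Averages of relatively compact trajectories

A general parameter may vanish for very long periods, so a state visited only briefly while $\varepsilon$ is active may dominate the average. Integrated estimates then no longer suffice, and we must bound $Q_y(u(t))$ at all large times.

Assume that $u$ has relatively compact range, as it does whenever $\dim\mathcal H<\infty$. Let $\Omega$ be the compact set of its cluster points as $t\to\infty$, and let $T(t)$ be the contraction semigroup generated by $-A$ on $\overline{\operatorname{dom}A}$. By [6, Lemma 3.1], for every orbit $x(t)=T(t)x_0$ and $s\leqslant t$,

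$$\begin{aligned}|u(t)-x(t)|&\leqslant|u(s)-x(s)|+R\int_s^t\varepsilon,\\ \tfrac12|u(t)-x(t)|^2&\leqslant\tfrac12|u(s)-x(s)|^2-\int_s^t\varepsilon\langle u,u-x\rangle.\end{aligned}\tag{5}$$

The following lemma adapts the description of limit sets due to Dafermos and Slemrod [8]. The invariance argument is the usual one for asymptotic pseudotrajectories [4].

**Lemma 5.** *Suppose that $u$ has relatively compact range. Fix $y\in S$ and let $V$ be the closed linear span of $(\Omega\cup S)-y$. There is a strongly continuous orthogonal group $U(t)$ on $V$ such that*

$$T(t)x=y+U(t)(x-y)\qquad(x\in\Omega\cup S,\ t\geqslant0).$$

*It maps $\Omega-y$ onto itself, its orbits are relatively compact, and its fixed space is $Z$.*

**Proof.** By (5), $u(s+t)-T(t)u(s)\to0$ as $s\to\infty$ for each $t\geqslant0$. With compactness, this gives $T(t)\Omega=\Omega$.

A nonexpansive map of a compact metric space onto itself is an isometry [9]. Applying this to $\Omega\cup\{y'\}$ for each $y'\in S$ shows that $T(t)$ is an isometry of $\Omega\cup S$ onto itself. It fixes $y$, so it preserves the products $\langle x-y,x'-y\rangle$ and defines an orthogonal operator $U(t)$ on $V$. Set $U(-t)=U(t)^{-1}$. The group law, strong continuity and relative compactness of orbits pass to $V$ by linearity and density.

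Clearly $U(t)$ fixes $Z$. By the mean ergodic theorem, $\frac1t\int_0^tU$ converges strongly to the projection $\Pi$ onto the fixed space. For $x\in\Omega\cup S$, the point $y+\Pi(x-y)$ is the ergodic limit of $T(t)x$, so it lies in $S$ by [3]. Hence $\Pi V\subset Z$. $\square$

The proof below also measures how strongly $\varepsilon$ resonates. Define

$$\kappa(\varepsilon)=\sup_{\omega\neq0,\ h>0}\ \limsup_{s\to\infty}\ \frac1h\Big|\int_s^{t(s,h)}\varepsilon(\tau)e^{i\omega\tau}\,d\tau\Big|,\qquad\text{where }\int_s^{t(s,h)}\varepsilon=h.$$

Always $0\leqslant\kappa(\varepsilon)\leqslant1$.

**Theorem 6.** *Let $\varepsilon$ be any admissible parameter and let $u$ be a solution of (D) with relatively compact range. Then all cluster points of $\bar u(t)$ as $t\to\infty$ belong to $\Sigma_{\kappa(\varepsilon)}(S)\subset\Sigma_1(S)$. If moreover $\dim Z^\perp\leqslant1$, then $\bar u(t)\to x^*$.*

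**Proof.** Write $\kappa=\kappa(\varepsilon)$. By Lemma 1(ii) and Jensen's inequality, it suffices to prove that $Q_y(x)\leqslant\kappa^2d^2/4$ for all $y\in S$ and $x\in\Omega$. Fix such $y$ and $x$. As in the method of averaging [11], we pass to a rotating frame and a slow time.

Extend the group of Lemma 5 by the identity on $V^\perp$, and set

$$v(t)=U(-t)(u(t)-y),\qquad g(t)=-U(-t)y,\qquad\Omega_0=\Omega-y.$$

For $p\in\Omega_0\cup\{0\}$, the second inequality in (5), applied to the orbit $y+U(t)p$, becomes

$$\tfrac12|v(t)-p|^2-\tfrac12|v(s)-p|^2\leqslant\int_s^t\varepsilon\langle g-v,v-p\rangle.\tag{6}$$

The first one, with $p\in\Omega_0$ nearest to $v(s)$, gives

$$|v(t)-v(s)|\leqslant2\operatorname{dist}(u(s),\Omega)+R\int_s^t\varepsilon.\tag{7}$$

Choose $s_k\to\infty$ with $u(s_k)\to x$. For $\tau\in\mathbb R$ and large $k$, let $t_k(\tau)$ be the least $t\geqslant0$ with $\int_{s_k}^t\varepsilon=\tau$. We have $\operatorname{dist}(v(t),\Omega_0)\to0$. By (7) and the Arzelà–Ascoli argument, a subsequence of $v\circ t_k$ converges locally uniformly to a Lipschitz curve $v_\infty:\mathbb R\to\Omega_0$. Since $PU(t)=P$, (7) also gives

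$$Pv_\infty(0)=P(x-y).$$

We may assume that $g\circ t_k\rightharpoonup g_\infty$ weakly in $L^2_{\rm loc}(\mathbb R;\mathcal H)$.

Change variables in (6) by $d\tau=\varepsilon\,dt$, pass to the limit and differentiate. Put $w=v_\infty'+v_\infty$. Since $\Omega_0$ is separable, for almost every $\tau$ we obtain

$$\langle g_\infty(\tau)-w(\tau),v_\infty(\tau)-p\rangle\geqslant0\qquad\text{for all }p\in\Omega_0\cup\{0\}.$$

The choices $p=v_\infty(\tau\pm h)$ with $h\to0^+$ give $\langle g_\infty-w,v_\infty'\rangle=0$. The choice $p=0$ gives $\langle g_\infty-w,v_\infty\rangle\geqslant0$. Adding these relations,

$$|w|^2\leqslant\langle g_\infty,w\rangle\quad\text{a.e.}\tag{8}$$

Let $q_V$ be the projection of $q$ onto $V$, which belongs to $V\ominus Z$. The projection of $g_\infty$ onto $V$ is $-Py-\beta$, where $\beta$ is the weak limit of $U(-t_k(\cdot))q_V$ and takes values in $V\ominus Z$. We claim that $|\beta|\leqslant\kappa d$ almost everywhere.

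A unitary group with relatively compact orbits has pure point spectrum. So, after complexification, $q_V$ is an orthogonal sum $\sum_jq_j$ with $U(-t)q_j=e^{i\omega_jt}q_j$. All $\omega_j$ are nonzero, because the fixed space in $V$ is $Z$. Hence

$$\Big|\int_a^{a+h}\beta\Big|^2\leqslant\limsup_k\sum_j|q_j|^2\Big|\int_{t_k(a)}^{t_k(a+h)}\varepsilon(t)e^{i\omega_jt}dt\Big|^2\leqslant\kappa^2h^2d^2,$$

since the terms of the sum are dominated by $h^2|q_j|^2$. Lebesgue's differentiation theorem proves the claim.

As $w$ takes values in $V$, (8) now yields

$$Q_y(y+w)=|Pw|^2+\langle Py,Pw\rangle\leqslant\kappa d\,|w-Pw|-|w-Pw|^2\leqslant\tfrac14\kappa^2d^2.$$

The curve $v_\infty$ is bounded, so $v_\infty(0)=\int_{-\infty}^0e^\tau w(\tau)\,d\tau$. Jensen's inequality gives

$$Q_y(x)=Q_y(y+v_\infty(0))\leqslant\tfrac14\kappa^2d^2.$$

Finally, a continuous one-parameter orthogonal group on a line is trivial. If $\dim Z^\perp\leqslant1$, we therefore have $V=Z$ and $\beta=0$, and the estimate holds with $0$ in place of $\kappa$. $\square$

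**Remark.** If $S$ is an affine subspace, then $\Sigma_1(S)=\{x^*\}$. Thus, under the hypotheses of Theorem 4 or Theorem 6, affine operators always make the correct selection on average.

## 4. Counterexamples

Both constructions use operators of the form

$$A(x)=J(x-c)+\partial\Phi(x-c),\tag{9}$$

where $c\in\mathcal H$, $J$ is bounded and skew-adjoint, and $\Phi$ is a closed proper convex function invariant under the group $e^{tJ}$. Such an operator is maximal monotone. Invariance gives $\langle p,Jx\rangle=0$ for $p\in\partial\Phi(x)$, so

$$A^{-1}(0)=c+(\ker J\cap\operatorname{argmin}\Phi).\tag{10}$$

The substitution $v(t)=e^{tJ}(u(t)-c)$ transforms (D) into

$$\dot v+\partial\Phi(v)\ni\varepsilon(t)(g(t)-v),\qquad g(t)=-e^{tJ}c.\tag{11}$$

By [6, Theorem 3.6 and Lemma 3.3] and Picard iteration, (11) has a unique solution for each $v(0)\in\operatorname{dom}\Phi$. The function $\Phi(v)$ is locally absolutely continuous, and

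$$|\dot v|^2+\frac d{dt}\Phi(v)=\varepsilon\langle g-v,\dot v\rangle\quad\text{a.e.}\tag{12}$$

The next estimate allows us to replace $g$ by a mean value $\bar g$.

**Lemma 7.** *Let $v$ solve (11). Suppose that $k,\bar g,p\in\mathcal H$ satisfy $\lambda(\bar g-k)+p\in\partial\Phi(k)$ for all $\lambda\geqslant0$. If $G$ is locally absolutely continuous, then $\phi=\frac12|v-k-G|^2$ satisfies*

$$\dot\phi+\varepsilon\phi\leqslant\big(|p|+|\varepsilon(g-\bar g)-\dot G|\big)|v-k|+|G|\big(|\dot v|+|\dot G|+\varepsilon|G|\big).$$

**Proof.** Monotonicity of $\partial\Phi$, with $\lambda=\varepsilon(t)$, gives

$$\langle\dot v,v-k\rangle\leqslant-\varepsilon|v-k|^2+\langle\varepsilon(g-\bar g)-p,v-k\rangle.$$

Insert this in $\dot\phi=\langle\dot v-\dot G,v-k\rangle-\langle\dot v-\dot G,G\rangle$ and use $\phi\leqslant|v-k|^2+|G|^2$. $\square$

### 4.1. Trajectories that select a wrong zero

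An oscillating parameter penalizes the norm mainly at certain phases. It therefore favors a periodic orbit that passes close to the origin at those phases. We impose a constraint that allows larger orbits around zeros of larger norm, so that the favored orbit is not centered at $x^*$.

**Theorem 8.** *Let $S\subset\mathcal H$ be nonempty, closed and convex, with $\dim Z^\perp\geqslant2$. Let $0<\kappa\leqslant1$ and let $\varepsilon$ be an admissible parameter for which the improper integral*

$$\int_0^\infty\varepsilon(t)(e^{it}-\kappa)\,dt\tag{13}$$

*converges. Then for each $z\in\Sigma_\kappa(S)$ there is a maximal monotone operator $A$ with $A^{-1}(0)=S$ such that every solution of (D) has relatively compact range and satisfies $\bar u(t)\to z$.*

**Proof.** Choose a plane $W\subset Z^\perp$ containing $q$. Let $J$ be a rotation by $\pi/2$ on $W$ and zero on $W^\perp$. In (9), take $c=q$ and let $\Phi$ be the indicator function of

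$$K=\Big\{Py+w:\ y\in S,\ w\in W,\ \tfrac12\kappa d\,|w|\leqslant\tfrac14\kappa^2d^2+\langle z,y-z\rangle\Big\}.$$

This set is closed, convex and invariant under $e^{tJ}$. Because $z\in\Sigma_\kappa(S)$, we have $K\cap\ker J=PS$. Hence $A^{-1}(0)=S$ by (10).

Let $\bar g=-\kappa q$ and $k=Pz-\frac\kappa2q\in K$. For $Py+w\in K$,

$$\langle\bar g-k,Py+w-k\rangle=-\langle z,y-z\rangle-\tfrac\kappa2\langle q,w\rangle-\tfrac14\kappa^2d^2\leqslant0.$$

Thus Lemma 7 applies with $p=0$. By (13), the function $G(t)=-\int_t^\infty\varepsilon(g-\bar g)$ is well defined and tends to $0$. Since $\Phi$ is an indicator and $v$ is bounded, (12) gives $|\dot v|\leqslant C\varepsilon$. The lemma yields $\dot\phi+\varepsilon\phi\leqslant C'\varepsilon|G|$, so $v(t)\to k$ by (2). Therefore

$$u(t)=z-\tfrac\kappa2e^{-tJ}q+o(1),$$

which proves both assertions. $\square$

Two parameters are of particular interest. The first is

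$$\varepsilon_1(t)=\begin{cases}n^{-1/4}&\text{if }2\pi n\leqslant t\leqslant2\pi n+n^{-1/2},\ n\geqslant1,\\0&\text{otherwise.}\end{cases}$$

It satisfies (4) with $L=2\pi$ and $\eta_n=(n+1)^{-3/4}$. It also satisfies (13) with $\kappa=1$, since $\int_0^\infty\varepsilon_1|e^{it}-1|\leqslant\sum n^{-5/4}$. So, when $\dim Z^\perp\geqslant2$, the set $\Sigma_1(S)$ is optimal in both Theorem 4 and Theorem 6.

The second is $\varepsilon_2(t)=(1+\cos t)/(1+t)$. By Dirichlet's test, $\int_0^\infty\varepsilon_2(t)(e^{i\omega t}-c_\omega)\,dt$ converges for every $\omega\neq0$, where $c_{\pm1}=\frac12$ and $c_\omega=0$ otherwise. Thus $\kappa(\varepsilon_2)=\frac12$, and (13) holds with this value.

Theorems 6 and 8 now answer our question in finite dimension.

**Corollary 9.** *Let $S\subset\mathbb R^n$ be nonempty, closed and convex. Consider all maximal monotone operators with zero set $S$, all admissible parameters, and all solutions of (D). The cluster points of their averages form exactly the set $\Sigma_1(S)$ if $\dim S\leqslant n-2$, and the set $\{x^*\}$ otherwise. Each of these points occurs as a limit. For the fixed parameter $\varepsilon_2$, the same holds with $\Sigma_{1/2}(S)$ in place of $\Sigma_1(S)$.*

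Both bounds of Lemma 3 are attained in $\mathbb R^3$ with $\kappa=1$. For $S=[1,2]\times\{(2,2)\}$ we have $d^2=8$, $x^*=(1,2,2)$ and $z=(2,2,2)\in\Sigma_1(S)$, so $|z|^2=\frac43|x^*|^2$. For $S=[0,1]\times\{(2,0)\}$, the point $z=(1,2,0)\in\Sigma_1(S)$ satisfies $|z-x^*|=d/2=|x^*|/2$.

**Remark.** The averages need not converge. Take the operator of Theorem 8 for $\kappa=1$ and some $z\neq x^*$. A parameter eventually equal to $\varepsilon_1$ gives $\bar u(t)\to z$. A parameter eventually equal to $1/(1+t)$ gives $\bar u(t)\to x^*$, by [7, Theorem 9]. Alternating between them on sufficiently long intervals makes both points cluster points.

### 4.2. Failure of the factor 4/3 in infinite dimension

**Theorem 10.** *There are a maximal monotone operator on a separable Hilbert space, an admissible step function $\varepsilon$, and a solution of (D) whose averages have a weak cluster point $z$ with $|z|^2>1.35\,|x^*|^2$. In particular $z\notin\Sigma_1(S)$.*

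The construction perturbs the extremal example above. At stage $n$, pulses of $\varepsilon$ bring the trajectory near the extremal orbit while storing a displacement in a new coordinate. The parameter is then switched off, and a very weak force converts this displacement into a further error. The forces used at different stages must not interfere. We arrange this with a classical type of rotation, whose spectral measure is a lacunary Bernoulli convolution.

**Proof.** *The operator.* Let $\gamma=49/50$. Let $\chi_1,\chi_2,\dots$ be the coordinates on $\{0,1\}^{\mathbb N}$, independent with $\mathbb P(\chi_n=0)=\gamma^2$. The functions $\xi_n=(1-\chi_n)/\gamma$ satisfy $\mathbb E\xi_n^2=1$ and $\mathbb E(\xi_n\xi_j)=\gamma^2$ for $j\neq n$. Consider the real Hilbert space

$$\mathcal H=\mathbb R\times\ell^2\times L^2(\mathbb P;\mathbb C),\qquad|(a,b,w)|^2=a^2+|b|^2+2\,\mathbb E|w|^2.$$

Set $B=\sum_j2^{-j^2}\chi_j$, so that $0<B<1$ almost surely, and define

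$$J(a,b,w)=(0,0,iBw),\qquad c=(1,0,-2).$$

The functions

$$\alpha_n(a,b,w)=\mathbb E(\xi_n|w|)-a-\tfrac1{10}b_n,\qquad\beta_n(a,b,w)=\mathbb E(\xi_n|w|)-a+b_n$$

are convex, $2$-Lipschitz and invariant under $e^{tJ}$. Let $K=\{\alpha_n\leqslant0\text{ for all }n\}$. For numbers $0<\lambda_n\leqslant2^{-n}$ chosen below, put

$$\Phi=\sum_n\lambda_n\max\{\beta_n,0\}\ \text{ on }K,\qquad\Phi=\infty\ \text{ elsewhere},$$

and define $A$ by (9). On $K$ we have $a\geqslant0$, because $b_n\to0$. By (10),

$$c\in S\subset\{(1+a,b,-2):\ a\geqslant0,\ b\in\ell^2\}.\tag{14}$$

Hence $x^*=c$ and $|x^*|^2=9$.

For real $a,b,r$ write $[a,b,r]_n=(a,be_n,r\xi_n)$, where $(e_n)$ is the canonical basis of $\ell^2$. Let $\mu=296/151$ and $\theta_0=11\mu/250$, so that $\mu+\theta_0>2.04$. Define

$$\bar g_n=[-1,0,2\gamma]_n,\qquad k_n=\big[\mu-1,\tfrac\mu{10},2\gamma-\tfrac\mu2\big]_n,\qquad p_n=\big[-1,1,\tfrac12\big]_n.$$

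At the points $k_n-\theta p_n$, $0\leqslant\theta\leqslant\theta_0$, the coefficient of $\xi_n$ is positive, and substitution gives

$$\alpha_n=-\tfrac75\theta,\qquad\beta_n=\tfrac52(\theta_0-\theta),\qquad\alpha_j=\beta_j\leqslant\gamma^2\big(2\gamma-\tfrac\mu2\big)-\mu+1<0\quad(j\neq n).$$

So this segment lies in $K$, and its endpoint $k_n-\theta_0p_n$ minimizes $\Phi$. We have $\beta_n\geqslant\langle p_n,\cdot\rangle$ everywhere, with equality on the segment. Hence $\lambda_np_n$ is a subgradient of $\Phi$ at each point of the segment.

Similarly, $\bar g_n-k_n=\mu[-1,-\frac1{10},\frac12]_n$ satisfies $\langle\bar g_n-k_n,\cdot\rangle\leqslant\mu\alpha_n$, and both sides vanish at $k_n$. This vector is therefore normal to $K$ at $k_n$, and

$$\lambda(\bar g_n-k_n)+\lambda_np_n\in\partial\Phi(k_n)\qquad\text{for all }\lambda\geqslant0.\tag{15}$$

*The parameter function.* Stage $n$ occupies an interval $[t_{n-1},t_n]$, with $t_0=0$. Put $\ell_n=\pi2^{n^2}$ and choose an integer $N_n\geqslant2^{n+1}n^3(\ell_n+1)$. Select $N_n$ distinct times $\sigma>t_{n-1}$ of the form $2\pi2^{m^2}$ with integer $m>n$. The intervals $[\sigma,\sigma+\ell_n+1]$ are disjoint. Let $s_n$ be the right endpoint of the last one, and set

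$$\lambda_n=2^{-n}/s_n,\qquad t_n=n(s_n+\theta_0/\lambda_n).$$

For each selected $\sigma$, let $\varepsilon=n^2/N_n$ on the two pulses

$$[\sigma,\sigma+1/n]\quad\text{and}\quad[\sigma+\ell_n,\sigma+\ell_n+1/n].$$

Let $\varepsilon=0$ on the rest of the stage. Over stage $n$ we have $\int\varepsilon=2n$ and $\int\varepsilon^2\leqslant2^{-n}$, and the heights of the pulses tend to $0$. Thus $\varepsilon$ is admissible and $\|\varepsilon\|_{L^2}\leqslant1$.

*The trajectory.* Start from $u(0)=c$. Lemma 1(i) gives $|v|\leqslant3$. Since $\Phi(v(0))=0$ and $\Phi\geqslant0$, (12) gives $\|\dot v\|_{L^2(0,\infty)}\leqslant6$. Below, $C$ denotes constants independent of $n$.

Here $g(t)=(-1,0,2e^{itB})$. Modulo $2\pi$, and uniformly on the probability space, we have

$$\sigma B=O(4^{-n}),\qquad\ell_nB=\pi\chi_n+O(4^{-n})$$

for the times $\sigma$ of stage $n$. With $\zeta_n=(0,0,2\chi_n)$, it follows that

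$$g(t)=\bar g_n\pm\zeta_n+O(1/n)$$

on the pulses, with the sign $+$ on the first pulse of each pair and $-$ on the second. On $[t_{n-1},s_n]$ define $G$ by $G(t_{n-1})=0$ and $\dot G=\pm\varepsilon\zeta_n$, with the same signs. Then $G$ vanishes outside the intervals $[\sigma,\sigma+\ell_n+1)$, and

$$\|G\|_\infty\leqslant Cn/N_n\leqslant C/n,\qquad\|G\|_{L^2}^2\leqslant Cn^2(\ell_n+1)/N_n\leqslant C2^{-n}.$$

By (15) and Lemma 7, the function $\phi=\frac12|v-k_n-G|^2$ satisfies

$$\dot\phi+\varepsilon\phi\leqslant C\varepsilon/n+C\lambda_n+|G||\dot v|\qquad\text{on }[t_{n-1},s_n].$$

Inequality (2) and the Cauchy–Schwarz inequality give

$$|v(s_n)-k_n|^2\leqslant C\big(e^{-2n}+1/n+2^{-n/2}\big)\to0.$$

On $[s_n,t_n]$ the parameter vanishes, and $k_n-\min\{\lambda_n(t-s_n),\theta_0\}p_n$ solves (11). Its distance from $v(t)$ is at most $|v(s_n)-k_n|$. Consequently, the first coordinate of $u(t)$ is $\mu+\theta_0+o(1)$, uniformly for $t_n/n\leqslant t\leqslant t_n$.

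Every weak cluster point $z$ of the bounded sequence $\bar u(t_n)$ therefore has first coordinate $\mu+\theta_0>2.04$. It lies in $S$ by Lemma 1(ii), so (14) gives

$$|z|^2>2.04^2+8>1.35\,|x^*|^2.\qquad\square$$

**Remark.** By Proposition 2, the estimate $|z-x^*|\leqslant d$ holds for all weak cluster points of the averages, in every Hilbert space and for every admissible parameter. We have not determined the best constant replacing $4/3$ in that generality.
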